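# The locking condition and the cautious update in Riemannian BFGS for strongly convex optimization problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The cautious Riemannian BFGS method of Huang, Absil and Gallivan drops two hypotheses of earlier work: convexity, and the locking condition that ties the vector transport to the differentiated retraction. In this paper, the price of dropping the second is examined for smooth retractions and smooth isometric transports. The method with zero cautious threshold, using Wolfe steps inside a compact level set, is proven to converge on all strongly retraction-convex problems if and only if the locking condition holds to first order. Otherwise it converges to a nonstationary point of some smooth strongly retraction-convex function, even with exact line searches and positive curvature at every step. For a small threshold parameter $\epsilon>0$, transports are constructed for which the cautious method needs $\Omega(\epsilon^{-3/2})$ iterations on a quadratic in two variables, or $\Omega(\epsilon^{-3})$ if the transport may vary with $\epsilon$ in a smooth family. These bounds hold for every admissible line search and an open set of initial data.

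## 1 Introduction

On Euclidean space, the BFGS method with Wolfe steps needs no safeguard for smooth convex functions with bounded level sets [Pow76]. Its known failures involve functions that are nonconvex [Dai02, Mas04, Dai13, Mas14, Dia26] or nonsmooth [Xie26]. A strongly convex counterexample was found recently for the DFP method [LWW+26], with prescribed steps and a Hessian that is only Hölder continuous.

On manifolds, convergence of BFGS for convex problems was established in [RW12, HGA15]. Both analyses use the differentiated retraction, the second through the locking condition. Huang, Absil and Gallivan [HAG18] removed convexity and locking together by adopting the cautious update of [LF01]. They justify a positive cautious threshold by the nonconvex example of [Dai13], and they report that the Wolfe variant can lose descent without locking. This leaves open whether, on convex problems, it suffices to skip the updates that would destroy positive definiteness.

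In this paper, that question is answered for every smooth retraction and smooth isometric transport. Skipping those updates suffices exactly when locking holds to first order (Theorems 4.1 and 4.2). The substantial half is necessity. For any pair that violates the condition at a single tangent vector, we construct a $C^\infty$ strongly retraction-convex problem on which BFGS converges to a nonstationary point. The run starts from the identity, uses exact line searches, and performs every update. The construction works in every dimension $d\ge2$. It applies to the qf retraction with transport by parallelization on the Stiefel manifold, the fastest pair in the limited-memory experiments of [HAG18].

A positive threshold restores convergence, but the convergence can be slow. Theorem 5.1 gives lower bounds for the cautious method itself, with specially designed transports, on a quadratic with condition number two. With the identity transport, the iteration on this quadratic does not depend on the threshold once the threshold is small. We know of no earlier necessity result or lower bound of these kinds.

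Two ideas are borrowed. Prescribing the iterates and then interpolating a function is the approach of [Dai02, Mas04, Mas14]. Our interpolation lemma combines Borel summation with successive corrections of the kind used in backward error analysis [HLW06]. Iterates that wind around a level curve, as ours do in Section 5, also occur in [LWW+26].

Section 2 fixes notation and Section 3 states the method. The zero threshold is analyzed in Section 4 and positive thresholds in Section 5. Two pairs on the Stiefel manifold are classified in Section 6, and Section 7 concludes.

## 2 Notation

Terminology follows [AMS08, HAG18], and smooth means $C^\infty$. Let $\mathcal M$ be a smooth Riemannian manifold of dimension $d\ge2$ with metric $\langle\cdot,\cdot\rangle$, and write $\xi^\flat=\langle\xi,\cdot\rangle$. Let $R$ be a smooth retraction. Let $\mathcal T$ be a smooth isometric vector transport associated with $R$, with $\mathcal T_{0_x}=\mathrm{id}$.

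An *arc* is a curve $r\mapsto R_x(rv)$, $0\le r\le\ell$, with $\|v\|=1$. Its velocity, transported back to $x$, is
$$w_v(r)=\mathcal T_{rv}^{-1}\frac{d}{dr}R_x(rv),\qquad w_v(0)=v .$$
The locking condition of [HGA15] says that $w_v(r)$ is always a positive multiple of $v$. We write $a\asymp b$ when $a/b$ lies between two positive constants.

## 3 Riemannian BFGS Method and First-Order Locking

Algorithm 1 is the method of [HAG18] with the choice $\beta_k=1$ permitted there.

**Algorithm 1.** Choose $x_0$, a self-adjoint positive definite $\mathcal B_0$, and a threshold function $\vartheta\ge0$. While $g_k=\operatorname{grad}f(x_k)\neq0$:

1. Set $\eta_k=-\mathcal B_k^{-1}g_k$, find $\alpha_k>0$ by a line search, and set $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$.
2. With $\mathcal T_k=\mathcal T_{\alpha_k\eta_k}$, set
$$s_k=\mathcal T_k\alpha_k\eta_k,\quad y_k=g_{k+1}-\mathcal T_kg_k,\quad \tilde{\mathcal B}_k=\mathcal T_k\mathcal B_k\mathcal T_k^{-1},\quad \mu_k=\frac{\langle y_k,s_k\rangle}{\|s_k\|^2}.$$
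3. If $\mu_k>0$ and $\mu_k\ge\vartheta(\|g_k\|)$, *update*:
$$\mathcal B_{k+1}=\tilde{\mathcal B}_k-\frac{\tilde{\mathcal B}_ks_k(\tilde{\mathcal B}_ks_k)^\flat}{\langle s_k,\tilde{\mathcal B}_ks_k\rangle}+\frac{y_ky_k^\flat}{\langle y_k,s_k\rangle}.\tag{1}$$
Otherwise *skip*: $\mathcal B_{k+1}=\tilde{\mathcal B}_k$.

The experiments in [HAG18] use $\vartheta(t)=\epsilon t$ with $\epsilon=10^{-4}$. The line searches admitted there are those for which
$$f(x_k)-f(x_{k+1})\ge\min\Big\{\chi_1\frac{\langle g_k,\eta_k\rangle^2}{\|\eta_k\|^2},\ -\chi_2\langle g_k,\eta_k\rangle\Big\}\tag{2}$$
with fixed $\chi_1,\chi_2\in(0,1)$. Let $\Omega=\{x: f(x)\le f(x_0)\}$.

**Theorem 3.1** ([HAG18, Theorem 4.2]). *Let $f\in C^1$, let $\Omega$ be compact, and suppose that*
$$\|\mathcal T_\eta\operatorname{grad}f(x)-\operatorname{grad}f(R_x(\eta))\|\le L_1\|\eta\|\quad\text{whenever }x,R_x(\eta)\in\Omega.\tag{3}$$
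*Let $\vartheta$ be nondecreasing, with $\vartheta(0)=0$ and $\vartheta(t)>0$ for $t>0$. Then every infinite run satisfying (2) has $\liminf\|g_k\|=0$.*

The following condition will decide whether $\vartheta\equiv0$ is allowed on convex problems.

**Definition 3.1.** The pair $(R,\mathcal T)$ is *locked to first order* if $w_v'(0)\in\mathbb Rv$ for every unit tangent vector $v$.

Convexity is understood as strong retraction-convexity on the level set [HAG18, Definition 5.1].

**Definition 3.2.** The problem $(f,x_0)$ is *strongly convex* if $f\in C^2$, $\Omega$ is compact, and the second derivative of $f$ along every arc in $\Omega$ lies in a fixed interval $[a_0,a_1]\subset(0,\infty)$.

Put $h_k(r)=f(R_{x_k}(r\eta_k/\|\eta_k\|))$ and $\ell_k=\|s_k\|$, and fix $0<c_1<1/2<c_2<1$. A *Wolfe run* is a run in which the arc of each step lies in $\Omega$ and
$$h_k(\ell_k)\le h_k(0)+c_1\ell_kh_k'(0),\qquad h_k'(\ell_k)\ge c_2h_k'(0).\tag{4}$$
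A line search is *exact* if it returns the first local minimizer of $h_k$.

## 4 Global Convergence Analysis with Zero Threshold

Throughout this section $\vartheta\equiv0$. Section 4.1 proves that first-order locking is sufficient, and Sections 4.2–4.4 prove that it is necessary.

### 4.1 Sufficiency

**Theorem 4.1.** *Suppose that $(R,\mathcal T)$ is locked to first order. Then every Wolfe run on a strongly convex problem skips only finitely many updates, and it terminates at or converges to a nondegenerate local minimizer.*

*Proof.* By Definition 3.2, every stationary point in $\Omega$ is a nondegenerate local minimizer. Assume therefore that the run is infinite, and put $\varphi_k=-h_k'(0)$. From (4) and $a_0\le h_k''\le a_1$,
$$(1-c_2)\varphi_k/a_1\le\ell_k\le2\varphi_k/a_0 .$$
Each step thus decreases $f$ by at least $c_1(1-c_2)\varphi_k^2/a_1$. Hence (2) holds for some $\chi_1$, $\ell_k\to0$, and $h_k'(\ell_k)=O(\ell_k)$.

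Let $v=\eta_k/\|\eta_k\|$. First-order locking and compactness give $w_v(\ell_k)=(1+O(\ell_k))v+O(\ell_k^2)$ with a scalar first factor. Since $h_k'(\ell_k)=\langle\mathcal T_k^{-1}g_{k+1},w_v(\ell_k)\rangle$, we get $\langle\mathcal T_k^{-1}g_{k+1},v\rangle=h_k'(\ell_k)+O(\ell_k^2)$. So, for large $k$,
$$\mu_k=\frac{h_k'(\ell_k)-h_k'(0)}{\ell_k}+O(\ell_k)\ge\frac{a_0}2 .$$

The tail of the run is therefore also a run with $\vartheta(t)=\min(t,a_0/2)$. Condition (3) holds by smoothness for $\|\eta\|\le1$, and by boundedness of the gradient on $\Omega$ otherwise. Theorem 3.1 yields a stationary accumulation point $x^*$. On any small closed spherical shell around $x^*$, the minimum of $f$ exceeds $f(x^*)$. Since $f(x_k)\downarrow f(x^*)$ and $\ell_k\to0$, the iterates eventually cannot cross the shell. Thus $x_k\to x^*$. □

### 4.2 Preliminaries

Without locking, an exact line search can leave $g_{k+1}$ with a negative component along $s_k$. We exploit this to keep each search direction almost parallel to the previous one. Lemma 4.1 computes the turn between them.

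**Lemma 4.1.** *Let $e,n$ be orthonormal vectors whose span $\Pi$ is invariant under a self-adjoint positive definite $\mathcal B$. Let*
$$g=-\varphi e+bn,\qquad g_+=-\hat\varphi e+\hat bn,\qquad 0<\hat\varphi<\varphi,\quad 0\le b<\hat b,$$
*and suppose that $-\mathcal B^{-1}g$ is a positive multiple of $e$. For $\ell>0$ put*
$$q=\langle n,\mathcal B^{-1}n\rangle,\quad u=\varphi-\hat\varphi,\quad \Delta=\hat b-b,\quad D=\hat\varphi\Delta+u\hat b,$$
$$\frac1\tau=\frac\Delta u+\frac{\hat\varphi\ell}{qD},\qquad e_+=\frac{e-\tau n}{\sqrt{1+\tau^2}},\qquad n_+=\frac{n+\tau e}{\sqrt{1+\tau^2}}.\tag{5}$$
*Then $s=\ell e$ and $y=g_+-g$ satisfy $\langle y,s\rangle>0$. The update $\mathcal B_+$ of $\mathcal B$ leaves $\Pi$ invariant, and $-\mathcal B_+^{-1}g_+$ is a positive multiple of $e_+$. Moreover $q_+=\langle n_+,\mathcal B_+^{-1}n_+\rangle$ satisfies*
$$(1+\tau^2)q_+=\frac{\ell\tau(\hat\varphi+\tau\hat b)}{D}\le\frac{\ell\tau}{\Delta}.\tag{6}$$

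*Proof.* We have $y=ue+\Delta n$, so $\langle y,s\rangle=\ell u>0$. The plane $\Pi$ stays invariant because it contains $\mathcal Bs$ and $y$. On $\Pi$, the first two terms of (1) together annihilate $e$ and leave the Schur complement $1/q$. Thus
$$\mathcal B_+|_\Pi=\frac{nn^\flat}{q}+\frac{yy^\flat}{\ell u},\qquad \det\mathcal B_+|_\Pi=\frac u{q\ell}.$$
By (5), $(u-\tau\Delta)/(\ell u)=\tau\hat\varphi/(qD)$, and so
$$\mathcal B_+(e-\tau n)=\frac{\tau}{qD}(\hat\varphi y-Dn)=-\frac{\tau u}{qD}\,g_+ .$$
This gives the new direction. The identity $q_+=\langle e_+,\mathcal B_+e_+\rangle/\det\mathcal B_+|_\Pi$ gives the equality in (6), and $\tau\le u/\Delta$ gives the inequality. □

A single step with tiny $u$ makes $\tau$ and $q_+$ tiny, and hence freezes the direction for many further steps. To make room for such steps, the slopes will follow a profile with plateaus.

Take a smooth nondecreasing $\Xi:\mathbb R\to\mathbb R$ with $\Xi=0$ on $[0,1/2]$ and $\Xi(r+1)=\Xi(r)+1$. Let $p(t)=\exp(-\Xi(1/t))$ for $t>0$ and $p(t)=0$ otherwise. Then $p$ is smooth and nondecreasing, and $p(t)\asymp\exp(-1/t)$ for $t>0$. Choose $t_0\in(0,1/5)$ so small that $p'\le1/2$ on $[0,t_0]$, and define
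$$p_k=p(t_k),\qquad t_{k+1}=t_k-p_k .$$
Then $t_k\downarrow0$, $\sum_{j\ge k}p_j=t_k$, and $p_k/2\le p_{k+1}\le p_k$.

The plateau $[1/(j+\frac12),1/j]$ has length $\asymp j^{-2}$, and $p=\exp(-j)$ on it. Hence there is an infinite set $\mathcal K$ of positive integers, no two consecutive, with $p_k=p_{k-1}$ for $k\in\mathcal K$. A sequence is called *negligible* if it is $O(p_k^N)$ for every $N$.

**Lemma 4.2.** *Let $z_k\to z_\infty$ in a Euclidean space, let $F$ be smooth near $(z_\infty,0)$, and suppose that $z_{k+1}-z_k-p_kF(z_k,t_k)$ is negligible. Then there is a smooth function $z$ on $[0,t_0]$ with $z(t_k)=z_k$ for all $k$ and $z'(0)=-F(z_\infty,0)$.*

*Proof.* Let $\kappa$ be a smooth cutoff supported in $[-1/3,1/3]$ and equal to $1$ near $0$. For a negligible sequence $\rho_k$, the terms of
$$\sum_k\rho_k\,\kappa\big((t-t_k)/p_k\big)\tag{7}$$
have disjoint supports, and their derivatives of each order tend uniformly to zero. So (7) is smooth, is flat at $0$, and equals $\rho_k$ at $t_k$. It therefore suffices to interpolate $z_k$ up to a negligible error. We may assume that $F$ is globally defined and compactly supported.

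Let $\mathcal I_N$ consist of the smooth functions on $[0,t_0]$ whose derivative of each order $j\ge0$ is $O(t^{-C_j}p(t)^N)$ for some $C_j$. Then $p\in\mathcal I_1$ and $\mathcal I_N\mathcal I_M\subset\mathcal I_{N+M}$. For $N\geq1$, the class $\mathcal I_N$ is preserved by differentiation, integration from $0$, and multiplication by smooth functions. It is also preserved by the substitutions $t\mapsto t-rp(t)$, uniformly in $r\in[0,1]$. Define the residual
$$\begin{aligned}\mathcal E[z](t)&=\frac{z(t-p(t))-z(t)}{p(t)}-F(z(t),t)\\&=-z'(t)-F(z(t),t)+p(t)\int_0^1(1-r)z''(t-rp(t))\,dr .\end{aligned}$$

Let $Z_0$ solve $Z_0'=-F(Z_0,t)$ with $Z_0(0)=z_\infty$. Then $\mathcal E[Z_0]\in\mathcal I_1$. Given $\mathcal E[Z_{N-1}]\in\mathcal I_N$, solve
$$v_N'+\partial_zF(Z_{N-1},t)v_N=\mathcal E[Z_{N-1}],\qquad v_N(0)=0,$$
and put $Z_N=Z_{N-1}+v_N$. Variation of constants gives $v_N\in\mathcal I_N$. The new residual consists of a Taylor remainder quadratic in $v_N$ and the integral term for $v_N$. Hence $\mathcal E[Z_N]\in\mathcal I_{N+1}$.

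Now let $Z=Z_0+\sum_{N\ge1}\kappa(t/\delta_N)v_N$. Choose $\delta_N$ so small that the derivatives of order at most $N$ of the $N$th term are bounded by $2^{-N}p^{N-1}$. This is possible because $1/\delta_N\le1/t$ on its support and $t^{-C}p(t)\to0$ for every $C$. Then $Z$ is smooth, with $Z(0)=z_\infty$ and $Z'(0)=-F(z_\infty,0)$. Both $Z-Z_N$ and its derivative are $O(p^N)$, so $\mathcal E[Z]=O(p^N)$ for every $N$.

The errors $\rho_k=z_k-Z(t_k)$ tend to zero and satisfy $|\rho_{k+1}-\rho_k|\le p_k(C|\rho_k|+C_Np_k^N)$. Summation gives
$$\sup_{j\ge k}|\rho_j|\le t_k\Big(C\sup_{j\ge k}|\rho_j|+C_Np_k^N\Big).$$
Since $t_k\to0$, the errors are negligible. Adding (7) to $Z$ completes the proof. □

### 4.3 Construction of the Iterates

Suppose that $(R,\mathcal T)$ is not locked to first order. Consider the manifold of triples $z=(x,e,n)$ with $e,n$ orthonormal in $\mathrm T_x\mathcal M$. At some triple $\bar z$ we have $\langle w_e'(0),n\rangle>0$. By the implicit function theorem, for $(z,r)$ near $(\bar z,0)$ the equation
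$$\langle w_e(\ell),n\rangle=r\,\langle w_e(\ell),e\rangle\tag{8}$$
has a solution $\ell=rL(z,r)$, where $L$ is smooth and lies between two positive constants. With this $\ell$, define
$$\Psi(z,r)=\big(R_x(\ell e),\ \mathcal T_{\ell e}e,\ \mathcal T_{\ell e}n\big),\qquad\text{so that }\Psi(z,0)=z .$$
Equation (8) says that $\mathcal T_{\ell e}(-re+n)$ is orthogonal to the final velocity of the arc.

Lemma 4.3 builds a run with prescribed gradients. The cost function is supplied afterwards.

**Lemma 4.3.** *For small $t_0$ there are triples $z_k=(x_k,e_k,n_k)$ near $\bar z$, vectors $g_k=-\varphi_ke_k+b_kn_k$, operators $\mathcal B_k$ and lengths $\ell_k>0$ with the following properties.*

*(a) $x_{k+1}=R_{x_k}(\ell_ke_k)$, and $g_{k+1}$ is orthogonal to the final velocity of this arc. After transport to $x_{k+1}$, the passage from $k$ to $k+1$ is the one in Lemma 4.1.*

*(b) $z_k\to z_\infty=(x_\infty,e_\infty,n_\infty)$, $b_k\to2$, $\varphi_k\asymp\ell_k\asymp p_k$, and $q_k=\langle n_k,\mathcal B_k^{-1}n_k\rangle$ is negligible.*

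*(c) There are a smooth curve $x(t)$ and a smooth vector field $g(t)$ along it with $x(t_k)=x_k$ and $g(t_k)=g_k$ for large $k$. The velocity $x'(0)$ is a nonzero multiple of $e_\infty$.*

*Proof.* Start with $z_0=\bar z$, $\varphi_0=2p_0$, $b_0=0$ and $\mathcal B_0=q_0^{-1}\mathrm{id}$. At step $k$ put $\hat b_k=2-t_k$. Put $\hat\varphi_k=p_k$ if $k\notin\mathcal K$. The number $q_0>0$ and the numbers $\hat\varphi_k\in[p_k,\varphi_k)$ for $k\in\mathcal K$ are chosen below. Define
$$(x_{k+1},\tilde e,\tilde n)=\Psi(z_k,\hat\varphi_k/\hat b_k),\qquad g_{k+1}=-\hat\varphi_k\tilde e+\hat b_k\tilde n,$$
and let $\ell_k$ be the corresponding solution of (8). Lemma 4.1, applied to $\tilde e,\tilde n$, supplies $\tau_k$, $e_{k+1}$, $n_{k+1}$ and $\mathcal B_{k+1}$, with
$$\varphi_{k+1}=\frac{\hat\varphi_k+\tau_k\hat b_k}{\sqrt{1+\tau_k^2}},\qquad b_{k+1}=\frac{\hat b_k-\tau_k\hat\varphi_k}{\sqrt{1+\tau_k^2}}.\tag{9}$$

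We make the choices so that
$$\tau_k\le p_k^{\,k+1}.\tag{10}$$
If (10) holds at all steps before $k$, then
$$p_k<\varphi_k\le1,\qquad 0\le b_k\le\hat b_k-p_k,\qquad p_k\le\hat\varphi_k\le3p_k .\tag{11}$$
This is clear for $k=0$. For $k\ge1$, induction and (9) give
$$\hat\varphi_{k-1}<\varphi_k\le\hat\varphi_{k-1}+2\tau_{k-1},\qquad 0<b_k<\hat b_{k-1}=\hat b_k-p_{k-1}.$$
If $k\in\mathcal K$, then $\hat\varphi_{k-1}=p_{k-1}=p_k$, so $0\le\hat\varphi_k-p_k\le2\tau_{k-1}\le 2p_k$. This proves (11).

Each step moves the triple by $O(p_k)$, with a constant independent of $t_0$, and $\sum p_k=t_0$. For small $t_0$ the construction therefore stays in the domain of $\Psi$, and (11) shows that Lemma 4.1 applies.

By (5), (6) and (11), there is a constant $C$, independent of the choices, with
$$q_{k+1}\le C\tau_k,\qquad \tau_k\le Cq_k/p_k^2,\qquad \tau_k\le(\varphi_k-\hat\varphi_k)/p_k .$$
Let $j\in\{0\}\cup\mathcal K$. By the first two bounds, (10) holds from $j$ until just before the next index of $\mathcal K$, provided that $\tau_j$ is small enough. For $j=0$ this is arranged by taking $q_0$ small. For $j\in\mathcal K$ it is arranged, by the third bound, by taking $\hat\varphi_j$ close to $\varphi_j$. Thus (10) holds for all $k$. Consequently $\tau_k$, $q_k$ and $\hat\varphi_k-p_k$ are negligible, and (a) and (b) follow.

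In a chart, $\Psi(z,p(t)/(2-t))=z+p(t)F(z,t)$ with $F$ smooth. The base point component of $F(z,0)$ is $L(z,0)e/2$. The sequence $z_{k+1}-z_k-p_kF(z_k,t_k)$ is negligible, so Lemma 4.2 gives a smooth curve $(x(t),e(t),n(t))$ through the late triples, with the stated velocity.

Finally, $\varphi_k-p(t_{k-1})$ and $b_k-(2-t_{k-1})$ are negligible, and $t_{k-1}$ is a smooth function of $t_k$. By (7), $\varphi_k=\varphi(t_k)$ and $b_k=b(t_k)$ for smooth functions $\varphi,b$. Put $g=-\varphi e+bn$. □

### 4.4 Necessity

Theorem 4.2 is the main result of this section.

**Theorem 4.2.** *Suppose that $(R,\mathcal T)$ is not locked to first order. Then there is a strongly convex problem with $f\in C^\infty(\mathcal M)$ on which Algorithm 1, with $\vartheta\equiv0$, $\mathcal B_0=\mathrm{id}$ and exact line searches, behaves as follows. The run is a Wolfe run, $\langle y_k,s_k\rangle>0$ for every $k$, and $x_k$ converges to a nonstationary point.*

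*Proof.* Take the data of Lemma 4.3.

*Step 1: a local cost function.* Extend $x(t)$ and $g(t)$ smoothly to small negative $t$. Choose coordinates $(t,\xi)\in\mathbb R\times\mathbb R^{d-1}$ centered at $x_\infty$ in which the curve is $t\mapsto(t,0)$, and identify points with their coordinates. Write $g(t)^\flat=G_0(t)\,dt+G(t)\cdot d\xi$ and set
$$f_1(t,\xi)=\int_0^tG_0(r)\,dr+G(t)\cdot\xi+\Lambda_1|\xi|^2 .$$
Then $\operatorname{grad}f_1(x_k)=g_k$ for large $k$.

Consider the quadratic form $Q(v)=\frac{d^2}{dr^2}f_1(R_{x_\infty}(rv))|_{r=0}$. Along the $k$th arc the derivative of $f_1$ goes from $-\varphi_k$ to $0$. The mean value theorem gives $Q(e_\infty)=\lim\varphi_k/\ell_k>0$. The last term of $f_1$ contributes $2\Lambda_1|d\xi(v)|^2$ to $Q$, and $\ker d\xi=\mathbb Re_\infty$. Hence $Q$ is positive definite for large $\Lambda_1$.

Call a function *convex on* $\mathcal U=\{|x|<4\delta\}$ if its second derivatives along arcs in $\mathcal U$ lie between two positive constants. For small $\delta$, such arcs have parameter length $O(\delta)$. By continuity we can therefore fix $\delta$ so that $f_1$ and $|x|^2$ are convex on $\mathcal U$.

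*Step 2: a new first step.* We replace the steps before a large index $K$ by one step, whose data carry the subscript $\circ$. Put $\tau_\circ=\varphi_K/(2b_K)$. Let $(\tilde e,\tilde n)$ be the pair that the rotation in (5), with $\tau=\tau_\circ$, takes to $(e_K,n_K)$. Then
$$g_K=-\hat\varphi_\circ\tilde e+\hat b_\circ\tilde n,\qquad \hat\varphi_\circ=\frac{\varphi_K}{2\sqrt{1+\tau_\circ^2}},\qquad \hat b_\circ\to2\quad(K\to\infty).$$
By the implicit function theorem, $\Psi(z_\circ,\hat\varphi_\circ/\hat b_\circ)=(x_K,\tilde e,\tilde n)$ has a solution $z_\circ=(x_\circ,e_\circ,n_\circ)$ tending to $z_\infty$. The corresponding length satisfies $\ell_\circ\asymp p_K$.

Take $b_\circ=0$, so that $\Delta=\hat b_\circ$ and $D=\hat b_\circ\varphi_\circ$. Define $\varphi_\circ$ by the equality in (6) with $q_+=q_K$. Then $\varphi_\circ\asymp p_K^3/q_K$, and since $q_K$ is negligible,
$$\varphi_\circ\ell_\circ\to\infty\qquad(K\to\infty).\tag{12}$$
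In particular $u>0$ and $\Delta/u<1/\tau_\circ$ for large $K$, so (5) holds for some $q_\circ>0$.

Start at $x_\circ$ with gradient $-\varphi_\circ e_\circ$ and operator $q_\circ^{-1}\mathrm{id}$. By Lemma 4.1, one step reaches $x_K$ with direction $e_K$ and value $q_K$. By the same lemma, all later directions are unchanged.

*Step 3: a global cost function.* Let
$$\psi(x)=\lambda\cdot(x-x_\circ)+\Lambda_2|x-x_\circ|^2,$$
with $\lambda$ chosen so that $\operatorname{grad}\psi(x_\circ)=-e_\circ$. This is $\Lambda_2|x|^2$ plus an affine function whose slope, as $K\to\infty$, has a limit independent of $\Lambda_2$. So for a fixed large $\Lambda_2$ and all large $K$, $\psi$ is convex on $\mathcal U$.

As $K\to\infty$, the arcs of the run shrink to $x_\infty$ and their velocities tend to $e_\infty$. The derivative of $\psi$ along them is therefore $-1+o(1)$, uniformly. Hence $\psi\le-\frac34\ell_\circ$ on all arcs with $k\ge K$. Put
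$$f_2=f_1(x_\circ)+\varphi_\circ(\psi+\ell_\circ/2).$$
By (12), for large $K$ we have $f_2-f_1>1$ at $x_\circ$, and $f_2-f_1<-1$ on all arcs with $k\ge K$.

Let $\upsilon$ be a smooth convex function with $\upsilon(r)=\max(r,0)$ for $|r|\ge1$, and define
$$f_3=f_1+\upsilon(f_2-f_1)+\Lambda_3\,\upsilon(4|x|^2/\delta^2-6).$$
Along arcs in $\mathcal U$ we have $f_3''\ge(1-\upsilon')f_1''+\upsilon'f_2''$, where $\upsilon'=\upsilon'(f_2-f_1)\in[0,1]$. So $f_3$ is convex on $\mathcal U$. For large $K$ the run lies in $\{|x|<\delta\}$, where the last term vanishes. Thus $f_3$ has all the prescribed gradients.

Choose $\Lambda_3$ so that $f_3>f_3(x_\circ)+1$ for $2\delta\le|x|<4\delta$. Using a partition of unity, let $f$ equal $f_3$ on $\{|x|\le2\delta\}$ and the constant $f_3(x_\circ)+1$ outside $\{|x|<3\delta\}$. The level set of $x_\circ$ is then a compact subset of $\{|x|<2\delta\}$, so $(f,x_\circ)$ is strongly convex.

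*Step 4: the line searches.* Along each arc of the run, $f$ is strictly convex and has derivative zero at the end. So the arc lies in the level set, the search is exact, and the second condition in (4) holds.

The ratio $(f(x_k)-f(x_{k+1}))/(\varphi_k\ell_k)$ tends to $1/2$, because the second derivative along the $k$th arc tends uniformly to $Q(e_\infty)$. For the first step the ratio is $1/2+o(1)$ by (12). Since $c_1<1/2$, the first condition in (4) holds at every step when $K$ is large.

Multiplying $f$ and all the operators by $q_\circ$ leaves the iterates unchanged and makes the initial operator the identity. The gradient at $x_\infty$ is then $2q_\circ n_\infty\ne0$. □

The proof is local. It uses the smoothness of $R$ and $\mathcal T$ only near the zero vector at the base point of $\bar z$.

## 5 Lower Bounds with a Positive Threshold

In this section $\mathcal M=\mathbb R^2$, $R_x(\xi)=x+\xi$, $\vartheta(t)=\epsilon t$, and
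$$f(x)=\tfrac12x^T\operatorname{diag}(1,2)\,x.$$
The constants $\chi_1,\chi_2$ are fixed, and the step sizes are arbitrary subject to (2).

### 5.1 The Transports and One Iteration

For $x\neq0$ let $\gamma=\|\nabla f\|$ and $n=\nabla f/\gamma$. Let $(e,n)$ be a positively oriented orthonormal frame, and let $a=\mathrm D\ln\gamma[e]$. On the annulus $\mathcal A=\{1\le f\le3\}$ we have $2\le\gamma^2<16$.

Take parameters $m\in(0,1]$ and $\iota\in[0,1]$. For $\|x\|>1/2>\|\xi\|$, let $\mathcal T_\xi$ be the rotation determined by
$$n(x+\xi)=\sin\sigma\,\mathcal T_\xi e(x)+\cos\sigma\,\mathcal T_\xi n(x),\qquad \sigma=-(a+m)\langle\xi,n\rangle-\frac{m\iota}{\gamma}\langle\xi,e\rangle,$$
where the quantities in $\sigma$ are evaluated at $x$. Its rotation angle can be chosen smooth in $(\iota,x,\xi)$ and zero at $\xi=0$. Multiply this angle by a fixed cutoff that is compactly supported in this region and equals $1$ for $x\in\mathcal A$, $\|\xi\|\le1/4$. The result is a smooth isometric transport $\mathcal T^\iota$ on $\mathbb R^2$.

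When the off-diagonal entry $U$ of $\mathcal B$ in the frame $(e,n)$ is positive, write
$$\mathcal B=\begin{pmatrix}P&U\\U&(1+\zeta)W\end{pmatrix}=Wvv^T+\zeta Wnn^T,\qquad \theta=\frac PU,\quad W=\frac{U^2}P,\quad v=\theta e+n .$$
Here $\zeta=\det\mathcal B/U^2>0$. Put
$$\varphi=\gamma\theta,\quad V=\gamma^2P,\quad \nu=m\Big(1-\frac\iota\varphi\Big),\quad \omega=a+\nu,\quad \chi=\min\Big(\frac{\chi_1}2,\chi_2\Big),$$
$$\varrho=\frac{\det\mathcal B}{(\operatorname{tr}\mathcal B)^2}=\frac{\zeta\theta^2}{(1+\zeta+\theta^2)^2}.\tag{13}$$
A subscript $+$ denotes the next iterate. Constants in $O(\cdot)$ depend only on $m$ and $\chi$.

**Lemma 5.1.** *Let $\bar\varphi>0$ be small in terms of $m$ and $\chi$. Suppose that $x\in\mathcal A$, $U>0$, $\iota/2\le\varphi\le\bar\varphi$, $\zeta\le1$ and $\lambda_{\min}(\mathcal B)\le1/3$. Then the step is $\ell(e-\theta n)$, where*
$$\chi\varphi\le\ell\le2\varphi,\qquad f(x)-f(x_+)\le\ell\varphi,\qquad \mu=\varphi(\nu+O(\varphi)).\tag{14}$$
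*If the update is skipped, then $U_+>0$, $\zeta_+\le2\zeta$, and*
$$\ln\frac{\varphi_+}\varphi=-\nu\ell+\zeta\omega\ell+O(\varphi^2),\qquad V_+=V\big(1-2\nu\ell+O(\varphi^2)\big).\tag{15}$$
*If it is performed, and $\nu\ge m/2$ and $P\ge1$, then $U_+>0$, $\zeta_+=O(\varphi)$, $\varrho_+\le\varphi^3$, $\lambda_{\min}(\mathcal B_+)\le2\varphi$, and*
$$\ln\frac{\varphi_+}\varphi=-\nu\ell+\frac{\omega\varphi}P+O(\varphi^2),\qquad V_+=V\big(1-2\nu\ell+O(\varphi^2)\big)+\frac{\gamma^2\varphi\omega^2}{\nu}.\tag{16}$$

*Proof.* The search direction is $\eta=\varphi(e-\theta n)/(\zeta P)$. Since $\operatorname{tr}\mathcal B\le3W$, we have $\zeta P=\det\mathcal B/W\le3\lambda_{\min}(\mathcal B)\le1$. So (2) and $\nabla^2f\succeq I$ give
$$\chi\varphi^2\le f(x)-f(x_+)\le\ell\varphi-\ell^2/2 .$$
This proves the first two parts of (14).

For this step, $\sigma=\omega\ell\theta$, $|\nu|\le m$, and $\gamma_+=\gamma(1+a\ell+O(\varphi^2))$. In the frame at $x_+$ we have $\mathcal Te=(\cos\sigma,\sin\sigma)$ and $\mathcal Tn=(-\sin\sigma,\cos\sigma)$. Therefore
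$$\begin{aligned}\mathcal Tv&=\big(\theta(1-\omega\ell+O(\varphi^2)),\ 1+O(\varphi^2)\big),\\ y&=\gamma\ell\,\big(\theta(\omega+O(\varphi)),\ a+O(\varphi)\big),\\ s&=\ell\,\big(1+O(\varphi),\ -\theta(1+O(\varphi))\big).\end{aligned}$$
The formula for $\mu$ follows.

After a skip, $\mathcal B_+=W(\mathcal Tv)(\mathcal Tv)^T+\zeta W(\mathcal Tn)(\mathcal Tn)^T$. The determinant is unchanged, and
$$P_+=P\big(1-2\omega\ell+O(\varphi^2)\big),\qquad U_+=U\big(1-(1+\zeta)\omega\ell+O(\varphi^2)\big).$$
This gives the claims for a skip.

The step is orthogonal to $v$, so an update replaces the term $\zeta W(\mathcal Tn)(\mathcal Tn)^T$ by $yy^T/y^Ts$. Using $P\ge1$ and $\gamma/U=\varphi/P$, we obtain
$$\frac{P_+}P=1-2\omega\ell+\frac{\varphi\omega^2}{\nu P}+O(\varphi^2),\qquad \frac{U_+}U=1-\omega\ell+\frac{\varphi a\omega}{\nu P}+O(\varphi^2).$$
Since $\omega-a=\nu$, these give (16).

Finally, $s/\ell$ is $\mathcal Tv$ turned through a right angle, so $\det\mathcal B_+=Wy^Ts/\ell^2\le2W\varphi$. Also $\operatorname{tr}\mathcal B_+\ge W=P/\theta^2$. Hence $\zeta_+=O(\varphi)$ and $\varrho_+\le2\varphi\theta^2\le\varphi^3$. The secant equation gives $\lambda_{\min}(\mathcal B_+)\le\mu\le2\varphi$. □

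### 5.2 Iteration Counts

The updates drive the search direction toward the tangent of the level curve. When the cautious test begins to reject them, the matrix is already ill conditioned, and skipping preserves its eigenvalues.

**Theorem 5.1.** *There are $m\in(0,1]$, constants $c,C,\epsilon_0>0$, and a nonempty open set of pairs $(x_0,\mathcal B_0)$ such that every run from this set that satisfies (2) has the following properties.*

*(i) With transport $\mathcal T^0$ and $\epsilon=0$, every update is performed and $\|g_k\|>1$ for all $k$.*

*(ii) With transport $\mathcal T^0$ and $0<\epsilon\le\epsilon_0$, $\|g_k\|>1$ for all $k\le c\,\epsilon^{-3/2}$.*

*(iii) With $0<\epsilon\le\epsilon_0$ and transport $\mathcal T^\iota$, where $\iota=C\epsilon^{3/2}$, $\|g_k\|>1$ for all $k\le c\,\epsilon^{-3}$.*

*Proof.* We choose $m$, then $\bar\varphi$, then $\epsilon_0$, each sufficiently small.

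*Step 1: a bound preserved by updates.* Let $\overline{a^2}(x)$ be the arclength mean of $a^2$ on the level ellipse through $x$. Since $\gamma$ is not constant on any level ellipse, $\overline{a^2}\ge a_*>0$ on $\mathcal A$. Integration along the ellipses gives a smooth function $u$ on $\mathbb R^2\setminus\{0\}$ with $\mathrm Du[e]=\overline{a^2}-a^2$. Put
$$Y=V+\frac{u(x)}{2m},\qquad Y_*=\frac{a_*}{12m^2}.$$
In (16) we have $\gamma^2\varphi/\nu\ge\ell/m$ and $\omega^2\ge a^2/2-m^2$. So, for small $m$ and $\bar\varphi$, an update as in Lemma 5.1 gives
$$Y_+-Y\ge\ell\Big(-3mV+\frac{a_*}{2m}-m\Big)\ge3m\ell\,(Y_*-Y).$$
Such updates therefore preserve $Y\ge Y_*$. For small $m$, this inequality implies $V\ge Y_*/2$ on $\mathcal A$.

*Step 2: the constants.* Let $H=1+\max_{\mathcal A}|a|$, and put
$$P_*=\frac{8H}{m\chi},\quad \zeta_*=\frac m{8H},\quad \varphi_{\rm lo}=\frac\epsilon{2m},\quad \varphi_{\rm hi}=\frac{8\epsilon}m,\quad \varphi_*=12\sqrt{\frac{(2\varphi_{\rm hi})^3}{\zeta_*}} .$$
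Take $m$ so small that $16^{-7}Y_*/2\ge P_*$. Let $\iota=0$ in (i) and (ii), and $\iota=2\varphi_*$ in (iii). Since $\varphi_*$ is a constant multiple of $\epsilon^{3/2}$, for small $\epsilon_0$ we have $16\varphi_*\le\varphi_{\rm lo}$ and $\varphi_{\rm hi}\le\bar\varphi/2$.

The open set of initial data is defined by
$$2<f(x)<3,\quad U>0,\quad \bar\varphi/2<\varphi<\bar\varphi,\quad Y>Y_*,\quad \zeta<\zeta_*,\quad \lambda_{\min}(\mathcal B)<1/3 .$$
It is nonempty: choose $x$ and $\theta$, then $P$ large, then $\zeta$ small.

*Step 3: invariance.* Call a state *good* if
$$x\in\mathcal A,\quad U>0,\quad \varphi_*\le\varphi\le\bar\varphi,\quad \zeta\le\zeta_*,\quad \lambda_{\min}(\mathcal B)\le1/3,$$
and if $P\ge P_*$ whenever $\varphi\ge\varphi_{\rm lo}$. The initial state is good.

At a good state, (14) shows that the update is performed if $\varphi\ge\varphi_{\rm hi}$ and skipped if $\varphi<\varphi_{\rm lo}$. Thus every update has $\nu\ge m/2$ and $P\ge P_*$. Both (15) and (16) then give
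$$\big|\ln(\varphi_+/\varphi)+\nu\ell\big|\le m\ell/4,\qquad \ln(V_+/V)\ge-3m\ell .\tag{17}$$
In particular $2/3\le\varphi_+/\varphi\le2$. If $\varphi\ge4\iota$, then $\nu\ge3m/4$, and (17) yields
$$\ln\frac{\varphi_+}\varphi\le-\frac{m\ell}2,\qquad \frac{V_+}{\varphi_+^6}\ge\frac V{\varphi^6},\qquad f(x)-f(x_+)\le\frac4m(\varphi-\varphi_+).\tag{18}$$
So $\varphi$ decreases until it falls below $4\iota$, and afterwards it stays below $8\iota\le\varphi_{\rm lo}$.

We claim that the states remain good until $f<1$ or $\varphi<\varphi_*$. Only the conditions on $P$ and $\zeta$ remain to be checked.

Up to and including the first state with $\varphi<\varphi_{\rm hi}$, Step 1 gives $V\ge Y_*/2$. Thereafter, while $\varphi\ge\varphi_{\rm lo}=\varphi_{\rm hi}/16$, (18) gives $V\ge16^{-6}Y_*/2$. In both cases $P\ge V/16\ge P_*$.

After an update, $\zeta_+=O(\bar\varphi)\le\zeta_*$. Now consider a skip. The first iteration is an update, so there is a most recent one. It was immediately followed by a skip, so it was made at a state with $\varphi\le2\varphi_{\rm hi}$. Skips preserve $\varrho$, and hence $\varrho_+\le(2\varphi_{\rm hi})^3$. Since $\zeta_+\le2\zeta_*\le1$, (13) gives $\zeta_+\le144\varrho_+/\varphi_+^2$. This is at most $\zeta_*$ when $\varphi_+\ge\varphi_*$. The claim follows.

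*Step 4: counting.* By (18), the steps taken before $\varphi$ falls below $4\iota$ decrease $f$ by at most $4\bar\varphi/m\le1/2$ in total. Every good state has $\|g\|>1$.

In (i), $\iota=\varphi_*=\varphi_{\rm hi}=0$. So all states are good and all updates are performed.

In (ii), the states are good until $\varphi<\varphi_*$. By (14) and (17), $1/\varphi$ increases by at most $6$ per step. So this takes at least $(1/\varphi_*-2/\bar\varphi)/6$ steps, which is of order $\epsilon^{-3/2}$.

In (iii), if $\varphi\le3\iota/4$ then $\nu\le-m/3$, and $\varphi$ increases by (17). Otherwise $\varphi_+\ge\frac23\varphi\ge\varphi_*$. So $\varphi$ never falls below $\varphi_*$, and the states are good until $f<1$. Once $\varphi$ has fallen below $4\iota$, each step decreases $f$ by at most $128\iota^2$. At least $1/(256\iota^2)$ such steps are needed, which is of order $\epsilon^{-3}$. □

For comparison, take the identity transport and the same initial data. Then $\mu_k\ge1$, so no update is skipped for $\epsilon\le1/4$. The method is Euclidean BFGS, which does not involve $\epsilon$ and converges R-linearly [BN89].

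A change of scale turns Theorem 5.1 into a statement about a fixed threshold.

**Corollary 5.1.** *Fix $\epsilon>0$. For every small $\delta>0$ there are a smooth isometric transport and a nonempty open set of initial data, both depending on $\delta$, such that every run satisfying (2) has $\|g_k\|>\delta$ for all $k\le c(\epsilon\delta)^{-3}$. The constant $L_1$ in (3) can be taken independent of $\delta$.*

*Proof.* Take the transport of Theorem 5.1(iii) for the parameter $\epsilon\delta$, and evaluate it at $(x/\delta,\xi/\delta)$. Dilating a run by $\delta$ multiplies the gradients by $\delta$. It preserves $\mathcal B_k$, $\mu_k$, (2) and the constant in (3), and it turns the parameter $\epsilon\delta$ into $\epsilon$. The constant in (3) is uniform over the family $\mathcal T^\iota$. □

## 6 Two Pairs on the Stiefel Manifold

Let $\mathrm{St}(p,n)$, $2\le p<n$, carry the Euclidean metric. Two pairs without the locking condition are tested in [HAG18, Section 7]. They fall on opposite sides of Definition 3.1.

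The first pair is the qf retraction with transport by parallelization. This transport sends $XA+X_\perp K$ to $YA+Y_\perp K$, where $Y$ is the new point and $A$ is skew-symmetric.

The second is the Cayley pair of [Zhu17]. It is given by $R_X(v)=QX$ and $\mathcal T_v\xi=Q\xi$, with $Q=(I-W_v/2)^{-1}(I+W_v/2)$. Here $W_v$ is skew-symmetric, is linear in $v$, and satisfies $W_vX=v$.

**Proposition 6.1.** *The first pair is not locked to first order on any nonempty open set where $X\mapsto X_\perp$ is smooth. The Cayley pair is locked to first order. Consequently the conclusion of Theorem 4.2 holds for the first pair whenever such an open set exists, and that of Theorem 4.1 holds for the second.*

*Proof.* For the first pair, take a unit $v$ with $X^Tv=0$ and with all columns equal. Write $v^Tv=S+S^T$ with $S$ upper triangular, and note that $S\ne S^T$. The triangular factor of $X+rv$ is $I+r^2S+O(r^4)$, so
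$$X(r):=R_X(rv)=X+rv-r^2XS+O(r^3).$$
Hence $X^Tw_v(r)=X(r)^TX'(r)=r(S^T-S)+O(r^2)$. Since $X^Tv=0$, the vector $w_v'(0)$ is not a multiple of $v$.

For the Cayley pair, $\frac d{dr}R_X(rv)=(I-rW_v/2)^{-2}v$. Thus $w_v(r)=(I-r^2W_v^2/4)^{-1}v$ and $w_v'(0)=0$. □

## 7 Conclusion

The cautious threshold of [HAG18] compensates for the missing differentiated retraction as well as for nonconvexity. For smooth pairs and Wolfe runs, it can be set to zero on all strongly convex problems exactly when locking holds to first order. With a small positive threshold, the method can still need $\Omega(\epsilon^{-3})$ iterations on a well-conditioned quadratic, for transports in a fixed smooth family.

The two constructions have complementary restrictions. Theorem 4.2 covers every smooth pair that is not locked to first order, but its cost function is built for one starting point. Theorem 5.1 covers every admissible line search and an open set of initial data, but its transports are built for the quadratic. Its exponents concern skipping rather than resetting, and they are not claimed to be optimal.

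## References

[AMS08] P.-A. Absil, R. Mahony, and R. Sepulchre. *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

[BN89] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

[Dai02] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM J. Optim.*, 13:693–701, 2002.

[Dai13] Y.-H. Dai. A perfect example for the BFGS method. *Math. Program.*, 138:501–530, 2013.

[Dia26] R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[HAG18] W. Huang, P.-A. Absil, and K. A. Gallivan. A Riemannian BFGS method without differentiated retraction for nonconvex optimization problems. *SIAM J. Optim.*, 28:470–495, 2018.

[HGA15] W. Huang, K. A. Gallivan, and P.-A. Absil. A Broyden class of quasi-Newton methods for Riemannian optimization. *SIAM J. Optim.*, 25:1660–1685, 2015.

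[HLW06] E. Hairer, C. Lubich, and G. Wanner. *Geometric Numerical Integration*. Springer, second edition, 2006.

[LF01] D.-H. Li and M. Fukushima. On the global convergence of the BFGS method for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 11:1054–1064, 2001.

[LWW+26] B. Liu, Z. Wang, Z. Wen, Y. Yuan, and L. Zhang. On the nonconvergence of the DFP method. arXiv:2608.21708, 2026.

[Mas04] W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.*, 99:49–61, 2004.

[Mas14] W. F. Mascarenhas. The divergence of the BFGS and Gauss Newton methods. *Math. Program.*, 147:253–276, 2014.

[Pow76] M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM-AMS Proceedings 9, pages 53–72, 1976.

[RW12] W. Ring and B. Wirth. Optimization methods on Riemannian manifolds and their application to shape space. *SIAM J. Optim.*, 22:596–627, 2012.

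[Xie26] Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.

[Zhu17] X. Zhu. A Riemannian conjugate gradient method for optimization on the Stiefel manifold. *Comput. Optim. Appl.*, 67:73–110, 2017.
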